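\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\LU}{\mathrm{LU}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\independent}{\perp\mkern-9.5mu\perp}

\title{\bf\Large The Latent Unconfoundedness Formula for Long-Term Causal Effects Is Nearly Minimax Even When Its Assumption Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent unconfoundedness identifies a long-term causal effect from a short-term experiment and confounded observational data, but it generically fails when a latent confounder affects the long-term outcome. We ask how wrong its formula can be as the experiment is followed through $K$ successive horizons, and whether any other formula can do better. The only restriction on the confounder is that it changes the odds of treatment by at most a factor $\Gamma$. For bounded outcomes, the squared biases have a sum that is bounded independently of $K$. Our main result is that the formula is minimax up to a factor of order $\log(\Gamma+1)$ at \emph{every} observational distribution, for every $K$, and for every monotone norm of the errors. This order cannot be improved. We also find the exact minimax total error over all distributions with outcomes in $[0,1]$, and show that the formula attains it asymptotically without knowledge of $\Gamma$. Lastly, in the setting without covariates, we give an estimator that needs no nuisance regressions and attains the minimax rate jointly in $K$, $\Gamma$, and the two sample sizes.
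\end{abstract}

\section{Introduction}
\label{sec:intro}

Decisions about a treatment usually have to be made before a randomized experiment has run long enough to reveal its long-term effect. Observational records cover the missing years, but they are confounded. \cite{athey2020} combined the two sources under \emph{latent unconfoundedness} (LU), which says that treatment is independent of the long-term potential outcome given the covariates and the short-term potential outcomes. \cite{ghassami2022} pointed out that, barring special cancellations, LU is false whenever a latent confounder has a direct effect on the long-term outcome. They proposed three replacements: equi-confounding, a bespoke instrumental variable, and proximal data fusion.

Later work has mostly continued the search for better assumptions. \cite{imbens2022}, \cite{hung2026}, and \cite{kawato2026} obtain identification from proxies or additional measurements. \cite{park2024} give conditions under which the LU and equi-confounding formulas bracket the effect. \cite{obradovic2024} shows that the experiment does not shrink the identified set unless the link between short-term and long-term potential outcomes is restricted, and derives sharp bounds under such restrictions.

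These results concern one follow-up time and one horizon. An experiment, however, passes through many follow-up times. After one year of a class size experiment we may estimate the two-year effect, after two years the four-year effect, and so on. Each stage is an instance of the problem of \cite{ghassami2022}, and a persistent confounder violates LU at all of them. But it is the same confounder each time. This suggests a question: \emph{how much bias can one confounder produce over all the stages together, and can any formula guarantee less than the LU formula does?}

We answer it assuming that the confounder changes the odds of treatment by at most a factor $\Gamma$, which need not be known. Its dimension, its effects, and the dynamics of the outcomes are unrestricted. We begin with a simple observation. For outcomes in $[0,1]$, the squared biases of the LU formula sum to less than $\frac12\log\Gamma$, however many stages there are. Thus the formula is nearly correct at all but a bounded number of stages, even if the identified set is wide at every stage. The equi-confounding formulas have no such property, and neither does the midpoint of the sharp bounds.

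This leaves open that some other formula is much better on a given data set, for example one whose controls display a factor structure. Our first and main result excludes this. At every observational distribution, the worst-case error of the LU formula is within a factor $O(\log(\Gamma+1))$ of that of the best formula designed for that distribution and that $\Gamma$. The factor does not depend on the number of stages or on the norm used to combine the errors, and its order is sharp. Our second result is the exact minimax total error over all distributions, for every number of stages. The LU formula attains its leading constant. Our third result is the minimax rate in finite samples.

The closest work in causal inference is that of \cite{chen2023}, who evaluates synthetic control by its average error over hypothetical treatment dates. He bounds its regret against the best weighting of the control units, and the bound grows linearly in their number. We also aggregate errors over time, but we bound the error itself and prove matching lower bounds. Several of our tools come from sequential prediction and repeated games. The opening observation is the entropy argument of \cite{solomonoff1978}, a quantitative form of the merging of opinions \citep{blackwell1962}. The Gaussian constant in the second result is the one found by \cite{mertens1977} for the maximal variation of a bounded martingale. The exactly minimax rule uses the potential method of \cite{cover1965} and \cite{rakhlin2012}. We know of no earlier optimality theory for the LU formula when LU is false, and of no counterpart in those literatures to our first result.

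Section \ref{sec:desc} sets up the problem and Section \ref{sec:lu} bounds the bias of the LU formula. Sections \ref{sec:instance} and \ref{sec:exact} contain the two optimality results, Section \ref{sec:est} treats estimation, and Section \ref{sec:conc} concludes. Proofs are collected in the Supplementary Materials.

\section{Problem Description}
\label{sec:desc}

We use the notation of \cite{ghassami2022}: $A$ is a binary treatment, $X$ the observed covariates, $U$ the latent confounders, and $G\in\{O,E\}$ the observational or experimental domain. Fix times $0=t_0<t_1<\dots<t_K$, with arbitrary spacing. Let $M_k$ be everything measured during $(t_{k-1},t_k]$, and put $\bar M_k=(M_1,\dots,M_k)$. The outcome at horizon $t_k$ is a given real function $Y_k$ of $(X,\bar M_k)$. Potential outcomes carry a superscript $(a)$. All variables take values in standard Borel spaces, and $Y_k$ and $Y_k^{(a)}$ are integrable.

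At \emph{stage} $k$, the analyst knows the observational law $p_O$ of $(X,A,\bar M_K)$ and the experimental law of $(X,A,\bar M_{k-1})$. So $\bar M_{k-1}$ is the short-term outcome and $Y_k$ is the long-term outcome. The parameter is the effect of treatment on the treated (ETT),
\[
\theta_{\mathrm{ETT},k}=\E[Y_k\mid A=1,G=O]-\psi_k,\qquad \psi_k:=\E[Y_k^{(0)}\mid A=1,G=O].
\]
Only $\psi_k$ is in question. The average treatment effect (ATE) is covered in Supplementary Material \ref{sec:ext}.

We maintain consistency, the condition $p(A=a,G=g\mid X)>0$ for all $a,g$, and the three basic assumptions of \cite{ghassami2022}, each for $a\in\{0,1\}$.

\begin{assumption}[Exchangeability Given the Latent Confounders]
\label{as:U}
$A\independent \bar M_K^{(a)}\mid\{X,U,G\}$.
\end{assumption}
\begin{assumption}[Internal Validity]
\label{as:int}
$A\independent \bar M_K^{(a)}\mid\{X,G=E\}$.
\end{assumption}
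\begin{assumption}[External Validity]
\label{as:ext}
$G\independent \bar M_K^{(a)}\mid X$.
\end{assumption}
In place of an identifying assumption we use the following. Write $\pi(X)=p(A=1\mid X,G=O)$.
\begin{assumption}[Latent Positivity]
\label{as:pos}
For a constant $\Gamma>1$, almost surely,
\[
\frac1\Gamma\le \frac{p(A=1\mid X,U,G=O)}{p(A=0\mid X,U,G=O)}\cdot\frac{1-\pi(X)}{\pi(X)}\le\Gamma .
\]
\end{assumption}
This is the marginal sensitivity model of \cite{tan2006}. It holds with $\Gamma=\epsilon^{-2}$ whenever $p(A=1\mid X,U,G=O)$ lies in $[\epsilon,1-\epsilon]$. It says nothing about how $U$ affects the outcomes. We call a model satisfying Assumptions \ref{as:U}--\ref{as:pos} \emph{admissible}.

\begin{definition}
A \emph{rule} is a sequence $\delta=(\delta_1,\dots,\delta_K)$ in which $\delta_k$ is any real function of the stage-$k$ data. A norm on $\mathbb R^K$ is \emph{monotone} if $\|x\|\le\|y\|$ whenever $|x_k|\le|y_k|$ for all $k$. For such a norm, let
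\[
R(\delta,p_O)=\sup\big\|(\delta_k-\psi_k)_{k\le K}\big\|,\qquad R^*(p_O)=\inf_\delta R(\delta,p_O),
\]
where the supremum is over admissible models with observational law $p_O$. For the total error $\sum_k|\delta_k-\psi_k|$ we write $R_1$ and $R_1^*$.
\end{definition}

The problem has a convenient reduced form. Let $P$ be the law of $(X,\bar M_K)$ obtained by drawing $X$ from $p(\cdot\mid A=1,G=O)$ and then $\bar M_K$ from $p(\cdot\mid X,A=0,G=O)$. It is determined by $p_O$. Let $Q$ be the law of $(X,\bar M_K^{(0)})$ given $A=1,G=O$, so that $\psi_k=\E_Q[Y_k]$. Put $\F_k=\sigma(X,\bar M_k)$ and
\[
\cL=\big\{L=L(X,\bar M_K):\ \Gamma^{-1}\le L\le\Gamma,\ \E_P[L\mid X]=1\big\},\qquad L_k=\E_P[L\mid\F_k].
\]

\begin{lemma}
\label{lem:red}
(a) In every admissible model, $L=dQ/dP$ belongs to $\cL$, and
\begin{equation}
\label{eq:mix}
p(d\bar m_k\mid X,A=0,G=E)=\{1-\pi(X)+\pi(X)L_k\}\,P(d\bar m_k\mid X).
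\end{equation}
Hence the stage-$k$ data determine $L_{k-1}$, and with it $\psi_1,\dots,\psi_{k-1}$.

(b) Fix $p_O$ with $0<\pi(X)<1$. For each $L\in\cL$ there is an admissible model $\mathcal M(L)$ with observational law $p_O$ and $dQ/dP=L$, whose stage-$k$ data depend on $L$ only through $L_{k-1}$.
\end{lemma}

\begin{remark}
\label{rmk:proxy}
Our lower bounds cover all three approaches of \cite{ghassami2022}. A bespoke instrument is a component of $X$. A proxy $Z$ recorded in the observational domain can be added to $\mathcal M(L)$ with any prescribed law given $(X,A,\bar M_K)$. It then satisfies their condition $Z\independent\bar M_K\mid\{U,X,A,G=O\}$, though not necessarily their completeness conditions.
\end{remark}

\section{The \cite{athey2020} Formula without Its Assumption}
\label{sec:lu}

At stage $k$, LU states that $A\independent Y_k^{(a)}\mid\{X,\bar M_{k-1}^{(a)},G=O\}$. Let $\mu_k=\E[Y_k\mid X,\bar M_{k-1},A=0,G=O]$. Under LU, $\psi_k$ equals
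\[
\psi_k^{\LU}:=\frac{\E\big[\E[\mu_k\mid X,A=0,G=E]\mid G=O\big]-\E[(1-A)Y_k\mid G=O]}{p(A=1\mid G=O)}=\E_P[L_{k-1}\mu_k],
\]
where the last equality follows from \eqref{eq:mix}. We treat $\psi^{\LU}$ as a rule and do not assume LU. With $D_k=Y_k-\mu_k$, its bias is
\begin{equation}
\label{eq:bias}
b_k(L):=\psi_k-\psi_k^{\LU}=\E_P[(L_k-L_{k-1})Y_k]=\E_P[LD_k].
\end{equation}
By Lemma \ref{lem:red}, $R(\psi^{\LU},p_O)=\sup_{L\in\cL}\|b(L)\|$.

\begin{proposition}
\label{prop:sum}
Under Assumptions \ref{as:U}--\ref{as:pos}, if $0\le Y_k\le1$ for all $k$, then
\[
\sum_{k=1}^K(\psi_k-\psi_k^{\LU})^2\le\frac{\Gamma-1}{2(\Gamma+1)}\log\Gamma .
\]
\end{proposition}

\noindent{\bf Discussion of Proposition \ref{prop:sum}.}
To bias the formula at stage $k$, the confounder must make $M_k^{(0)}$ carry new information about who is treated. The experiment then reveals that information, and all later stages adjust for it. Latent positivity makes the total amount finite. If $\Gamma=2$, for instance, the bias can reach $0.2$ at no more than two stages, whatever $K$ is. Other natural rules can repeat the same error indefinitely, as the next two examples show. Neither has covariates.

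\begin{example}
\label{ex:equi}
Under $P$, let $Y_1,Y_2$ be independent and uniform on $[0,1]$, let $Y_{k+2}=Y_k$, and let $M_k=Y_k$. Take $L=1+(1-\Gamma^{-1})(2Y_1-1)$. All outcomes have the same distribution among the controls. So the additive and quantile-quantile equi-confounding formulas, with $Y_{k-1}$ as short-term outcome, both return $\psi_{k-1}$. Their error is $(1-\Gamma^{-1})/6$ at every stage $k\ge2$.
\end{example}

\begin{example}
\label{ex:mid}
Under $P$, let $M_k=Y_k$ be independent Bernoulli variables with mean $q=1/(\Gamma+1)$, and consider the unconfounded model $\mathcal M(1)$. At stage $k$, the identified set for $\psi_k$ is $[q/\Gamma,q\Gamma]$. Its midpoint, which is the minimax answer for that stage alone, misses the truth $q$ by the same positive amount at every stage.
\end{example}

\section{Result 1: Near-Optimality at Every Observational Distribution}
\label{sec:instance}

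The analyst sees the entire observational law, including the future of the controls, before choosing a rule. One might hope to choose a rule that suits this law. The following theorem determines how much can be gained in this way. The outcomes need not be bounded.

\begin{theorem}
\label{thm:main}
Let $C_\Gamma=104\{1+\log(\Gamma+1)\}$.
\begin{itemize}
\item[(a)] Fix $K$, $p_O$, and $L\in\cL$. There are admissible models $\mathcal M_s$, $s\in\{-1,1\}^K$, all with observational law $p_O$, such that every rule satisfies
\[
2^{-K}\sum_s\big|\delta_k(\mathcal M_s)-\psi_k(\mathcal M_s)\big|\ge\frac{|b_k(L)|}{C_\Gamma}\qquad\text{for all }k\le K.
\]
\item[(b)] For every $K$, every $p_O$, and every monotone norm,
\[
R^*(p_O)\le R(\psi^{\LU},p_O)\le C_\Gamma\,R^*(p_O).
\]
\item[(c)] For every $\Gamma$ there are $K$ and $p_O$, with binary outcomes, for which the additive equi-confounding rule $\delta^{\mathrm{equi}}$ satisfies
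\[
R_1(\psi^{\LU},p_O)\ge\tfrac14\lfloor\log_2(\Gamma+1)\rfloor\,R_1(\delta^{\mathrm{equi}},p_O)>0.
\]
\end{itemize}
\end{theorem}

Thus the largest possible advantage over the LU formula is of exact order $\log(\Gamma+1)$. One rule, which does not involve $\Gamma$, achieves this for total, squared, discounted, and maximal error at once.

For a single stage, near-optimality is immediate and uninformative: every point of the identified set is minimax within a factor of two. The content of part (a) is that \emph{one} family of models is hard at all stages together. A natural attempt is to give each increment $L_k-L_{k-1}$ a random sign, so that its direction cannot be predicted. The resulting likelihood ratio may leave $[\Gamma^{-1},\Gamma]$. Stopping it at the boundary does not work, because the paths on which it stops may carry most of the bias. We instead cut each path into random blocks, and move the perturbation accumulated in one block onto those paths that never complete the next block. This keeps the likelihood ratio in range and discloses no future sign. The blocks are modeled on the atomic decomposition of martingales \citep{herz1974}.

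The theorem also lets us read off the minimax error from the observational data, before any experiment is run.

\begin{corollary}
\label{cor:size}
There are positive constants $c_1,c_2$, depending only on $\Gamma$, such that for all $K$ and $p_O$,
\[
c_1\,\E_P\Big[\Big(\sum_{k\le K}(Y_k-\mu_k)^2\Big)^{1/2}\Big]\le R_1^*(p_O)\le c_2\,\E_P\Big[\Big(\sum_{k\le K}(Y_k-\mu_k)^2\Big)^{1/2}\Big].
\]
\end{corollary}

\section{Result 2: The Exact Minimax Error}
\label{sec:exact}

From now on $0\le Y_k\le1$, and we take the worst case over $p_O$ as well. For an integrable random variable $W$, define
\[
\ES(W)=\min_{t\in\mathbb R}\big\{t+(\Gamma+1)\E(W-t)_+\big\},\qquad
\overline\E[W]=\Gamma^{-1}\E[W]+(1-\Gamma^{-1})\ES(W).
\]
Here $\ES(W)$ is the mean of the upper $1/(\Gamma+1)$ fraction of the distribution of $W$, and $\overline\E[W]$ is the usual sharp upper bound in the marginal sensitivity model \citep{dorn2023}. Let $S_m$ be a sum of $m$ independent fair signs, independent of everything else, and set
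\[
V_K=\overline\E[S_K/2]=\tfrac12(1-\Gamma^{-1})\ES(S_K).
\]

We define a rule that keeps track of the signs of its own past errors. For a function $T$ of $(X,\bar M_K)$, let $\Psi_k(T)=\overline\E[T+S_{K-k}/2]$, computed under $P$. Starting from $T_0=0$, put
\begin{equation}
\label{eq:rule}
\delta^*_k=\tfrac12+\tfrac12\big\{\Psi_k(T_{k-1}+Y_k-\tfrac12)-\Psi_k(T_{k-1}-Y_k+\tfrac12)\big\},\qquad
T_k=T_{k-1}+s_k(Y_k-\tfrac12),
\end{equation}
where $s_k=1$ if $\psi_k\ge\delta_k^*$ and $s_k=-1$ otherwise. At stage $k$ this uses the experiment only through $s_1,\dots,s_{k-1}$, which are known by Lemma \ref{lem:red}.

\begin{theorem}
\label{thm:exact}
Let the suprema below range over all observational laws with outcomes in $[0,1]$.
\begin{itemize}
\item[(a)] For every $K$ and $\Gamma$, \ $\sup_{p_O}R_1^*(p_O)=\sup_{p_O}R_1(\delta^*,p_O)=V_K$.
\item[(b)] Let $\varphi$ be the standard normal density and $z_\Gamma$ the standard normal quantile of level $\Gamma/(\Gamma+1)$. Both $V_K$ and $\sup_{p_O}R_1(\psi^{\LU},p_O)$ lie in the interval
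\[
(\Gamma-\Gamma^{-1})\Big\{\tfrac12\varphi(z_\Gamma)\sqrt K\ \pm\ \tfrac13(1+\log K)\Big\}.
\]
In particular, their ratio tends to one as $K\to\infty$, for every $\Gamma$.
\item[(c)] For $\Gamma\ge2$, $V_K/K$ is within absolute constant factors of $\min\{1,\sqrt{(\log\Gamma)/K}\}$.
\end{itemize}
\end{theorem}

For $\Gamma=2$, the minimax error per stage $V_K/K$ is $0.25$ for one stage, $0.14$ for four, and $0.089$ for nine. Part (c) shows that the number of stages needed for a given accuracy grows only logarithmically with the strength of confounding.

\begin{remark}
Some form of latent positivity is necessary. If $\Gamma+1\ge2^K$, then $\ES(S_K)=K$. So for fixed $K$ we have $V_K/K\to1/2$ as $\Gamma\to\infty$, and this is the error guaranteed by always answering $1/2$.
\end{remark}

\section{Estimation Strategies}
\label{sec:est}

Estimating $\psi_k^{\LU}$ requires a regression on the whole history $\bar M_{k-1}$, whose dimension grows with $k$. Rule \eqref{eq:rule} avoids this, since it only involves tail means of scalar scores.

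We consider the case without covariates, with $\pi=p(A=1\mid G=O)$ known. We have independent random samples of $n_O$ observational controls and $n_E$ experimental controls, and at stage $k$ the latter are observed through $t_{k-1}$. Let $\bar Y_k^O$ and $\bar Y_k^E$ be the two sample means of $Y_k$. The estimator is computed as follows, for $k=1,\dots,K$.
\begin{itemize}
\item {\bf Step 1.} Obtain $\hat\psi_k$ from the formula for $\delta_k^*$ in \eqref{eq:rule}, with $P$ replaced by the empirical law $\hat P$ of the observational controls.
\item {\bf Step 2.} When the experiment reaches $t_k$, compute $\tilde\psi_k=\{\bar Y_k^E-(1-\pi)\bar Y_k^O\}/\pi$.
\item {\bf Step 3.} Update $T_k$ with $s_k=1$ if $\tilde\psi_k\ge\hat\psi_k$ and $s_k=-1$ otherwise.
\end{itemize}
Subtracting $\hat\psi_k$ from the sample mean of the observational treated units gives an estimator of the ETT.

\begin{theorem}
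\label{thm:est}
(a) In every admissible model with outcomes in $[0,1]$,
\[
\frac1K\sum_{k=1}^K\E|\hat\psi_k-\psi_k|\le\frac{V_K}K+\sqrt{\frac\Gamma{n_O}}+\frac1\pi\Big(\frac1{\sqrt{n_O}}+\frac1{\sqrt{n_E}}\Big).
\]
(b) For $\Gamma\ge2$, the minimax value of the left-hand side, over all estimators and all such models, is within constant factors depending only on $\pi$ of
\[
\min\Big\{1,\ \sqrt{\frac{\log\Gamma}K}+\sqrt{\frac\Gamma{n_O}}+\frac1{\sqrt{n_E}}\Big\}.
\]
\end{theorem}

The number of stages therefore enters as a third sample size. No smoothness is assumed, and the dimensions of $U$ and $M_k$ play no role. When $\Gamma$ and $\pi$ are fixed and both samples are much larger than $K$, the estimator attains the exact constant of Theorem \ref{thm:exact}.

\section{Conclusion and Discussion}
\label{sec:conc}

A persistent confounder makes latent unconfoundedness false at every follow-up time, yet it can seriously bias the resulting formula at only a bounded number of them. Without further assumptions, no formula improves on its worst-case error by more than a factor of order $\log(\Gamma+1)$, whatever the observational data look like.

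For a practitioner, this makes the LU formula a sound default. It does not diminish the approaches of \cite{ghassami2022}, which are exact when their assumptions hold. At the population level one can have both benefits, since each answer is checked at the next stage. Use a preferred formula, truncated to $[0,1]$, until the experiment first contradicts it, and use the LU formula afterwards. This rule is exact if the preferred assumption holds at all stages, and otherwise its total error exceeds that of the LU formula by at most one.

Our guarantees concern the stages jointly. They do not identify the effect at a horizon named in advance, which may be one of the few bad ones. Long extrapolations also give few stages: doubling the follow-up time until time $t$ gives about $\log_2t$ of them. Theorem \ref{thm:exact} shows that this limitation applies to every method. We have not optimized the constant $104$, and we leave open a finite-sample version of Theorem \ref{thm:main}.

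\newpage
\appendix
\begin{center}{\Large\bf SUPPLEMENTARY MATERIALS}\end{center}

\section{Supplementary Materials for Sections \ref{sec:lu}--\ref{sec:exact}}
\label{sec:ext}

\subsection{Results for the ATE}

Let $\bar\pi=p(A=1\mid G=O)$ and $\psi'_k=\E[Y_k^{(1)}\mid A=0,G=O]$. Then
\[
\theta_{\mathrm{ATE},k}=\E[(2A-1)Y_k\mid G=O]+(1-\bar\pi)\psi_k'-\bar\pi\psi_k .
\]
Our assumptions are unchanged when the treatment labels are swapped, so every result for $\psi_k$ holds for $\psi_k'$. By the triangle inequality, the upper bounds of Proposition \ref{prop:sum} and Theorem \ref{thm:exact} hold for the ATE.

Theorem \ref{thm:main}(b) holds for the ATE with $2C_\Gamma$ in place of $C_\Gamma$. Indeed, let $r$ and $r'$ be the worst-case errors of the LU formulas for $\psi$ and $\psi'$. The worst-case error for the ATE is at most $\bar\pi r+(1-\bar\pi)r'$. The models of Theorem \ref{thm:main}(a) have the form $\mathcal M(L)$, in which $\psi_k'$ does not depend on $L$. So the minimax error for the ATE is at least $\bar\pi r/C_\Gamma$, and by symmetry it is at least $(1-\bar\pi)r'/C_\Gamma$.

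\subsection{Other Schedules}

\paragraph{A fixed lag.} Suppose that there are $dK$ outcomes in $[0,1]$, and that $\psi_k$ must be estimated from the experiment observed through $t_{\max(k-d,0)}$. The minimax total error over all observational laws is exactly $dV_K$. For the upper bound, run rule \eqref{eq:rule} separately on each residue class of $k$ modulo $d$. For the lower bound, repeat each coin $d$ times in the proof of Theorem \ref{thm:exact}(a).

\paragraph{A fixed outcome.} Suppose that the same $\F_K$-measurable outcome $Y$ is the target at every stage. The errors then need not average out, since $L_{K-1}$ may equal one. The LU formula is still nearly minimax. Its bias is $b_k=\E_P[(L-L_{k-1})Y]$. The models $\mathcal M(L)$ and $\mathcal M(L_{k-1})$ have the same data at stages $1,\dots,k$, and their targets differ by $b_k$. Hence $k|b_k|\le2R_1^*(p_O)$, and summing gives $R_1(\psi^{\LU},p_O)\le2(1+\log K)R_1^*(p_O)$.

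\section{Proofs}

We write $\Lambda=\Gamma+1$ and $c=1-\Gamma^{-1}$, so that $\Lambda>2$ and $c\Lambda=\Gamma-\Gamma^{-1}$. The substitution $L=\Gamma^{-1}+cN$ identifies $\cL$ with
\[
\mathcal N=\{N=N(X,\bar M_K):\ 0\le N\le\Lambda,\ \E_P[N\mid\F_0]=1\}.
\]
For $N\in\mathcal N$, put $N_k=\E_P[N\mid\F_k]$ and $d_k=N_k-N_{k-1}$. Then \eqref{eq:bias} becomes
\begin{equation}
\label{eq:biasN}
b_k=c\,\E_P[d_kY_k]=c\,\E_P[ND_k].
\end{equation}

\subsection{Proofs of Sections \ref{sec:desc} and \ref{sec:lu}}

\begin{proof}[Proof of Lemma \ref{lem:red}]
(a) By Bayes' rule, the odds ratio in Assumption \ref{as:pos} is the density of $p(du\mid X,A=1,G=O)$ with respect to $p(du\mid X,A=0,G=O)$. By Assumption \ref{as:U}, the law of $\bar M_K^{(0)}$ given $(X,U)$ is the same in both treatment groups. Hence $L$ is the conditional mean of this odds ratio given $(X,\bar M_K^{(0)},A=0,G=O)$, and so $L\in\cL$. By consistency and Assumptions \ref{as:int} and \ref{as:ext}, the left side of \eqref{eq:mix} is the law of $\bar M_k^{(0)}$ given $(X,G=O)$. This law is $(1-\pi(X))P(\cdot\mid X)+\pi(X)Q(\cdot\mid X)$, which proves \eqref{eq:mix}. Finally, $\psi_i=\E_P[L_{k-1}Y_i]$ for $i<k$.

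(b) Draw $X$ from its observational law and let $G$ be an independent fair coin. Given $(X,G)$, draw $\bar M_K^{(0)}$ from $\{1-\pi(X)+\pi(X)L\}P(\cdot\mid X)$, and independently draw $\bar M_K^{(1)}$ from $p_O(\cdot\mid X,A=1)$. Set $U=(\bar M_K^{(0)},\bar M_K^{(1)})$. If $G=E$, treat with probability $1/2$. If $G=O$, treat with probability $\pi(X)L/\{1-\pi(X)+\pi(X)L\}$, where $L$ is evaluated at $(X,\bar M_K^{(0)})$.

Assumptions \ref{as:U}--\ref{as:ext} hold by construction. Given $(X,G=O)$, the joint law of $(A,\bar M_K^{(0)})$ is $(1-\pi(X))P(\cdot\mid X)$ on $\{A=0\}$ and $\pi(X)LP(\cdot\mid X)$ on $\{A=1\}$. So the observational law is $p_O$, and both $dQ/dP$ and the odds ratio equal $L$. In the experiment, only the control arm depends on $L$, and it does so through \eqref{eq:mix}. Since $\bar M_K$ is a function of $(U,A)$, the independence claimed in Remark \ref{rmk:proxy} also holds.
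\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sum}]
We have $b_k=\E_Q\big[\E_Q[Y_k\mid\F_{k-1}]-\E_P[Y_k\mid\F_{k-1}]\big]$. The conditional laws of $M_k$ given $\F_{k-1}$ under $Q$ and $P$ have likelihood ratio $L_k/L_{k-1}$. The inequalities of Jensen and Pinsker therefore give $b_k^2\le\frac12\E_Q[\log(L_k/L_{k-1})]$. Since $L_0=1$, summing gives $\sum_kb_k^2\le\frac12\E_P[L\log L]$. By convexity, the last mean is largest when $L$ equals $\Gamma$ with probability $1/\Lambda$ and $\Gamma^{-1}$ otherwise. It then equals $\frac{\Gamma-1}{\Gamma+1}\log\Gamma$.
\end{proof}

\subsection{Proofs of Section \ref{sec:instance}}

In this subsection $\E$ denotes expectation under $P$, and $\E_s$ the average over $s\in\{-1,1\}^K$. Stopping times take values in $\{0,\dots,K\}\cup\{\infty\}$, with $\F_\infty=\F_K$. Fix $N\in\mathcal N$, and put $N_k^*=\max_{i\le k}N_i$ and $N^*=N_K^*$. Note that $N_k^*\ge1$ and $|d_k|\le N^*$. We need two classical inequalities \citep[see][]{burkholder1973}, and include their short proofs.

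\begin{lemma}
\label{lem:mart}
(a) $\E[N^*\mid\F_0]\le\kappa:=1+\log\Lambda$.

(b) If $\tau$ is a stopping time and $\lambda>0$ is bounded and $\F_\tau$-measurable, then on $\{\tau<\infty\}$,
\[
P\Big(\sum_{k>\tau}d_k^2\ge\lambda^2\ \Big|\ \F_\tau\Big)\le\frac{3N_\tau}\lambda .
\]
\end{lemma}
\begin{proof}
(a) Integrate Doob's inequality $P(N^*\ge t\mid\F_0)\le1/t$ over $1\le t\le\Lambda$.

(b) The function $f(x)=\lambda^2-(\lambda-x)_+^2$ is concave, and $0\le f(x)\le2\lambda x$ for $x\ge0$. The quantity $f(x)+f'(x)(y-x)-f(y)$ is nonnegative, and it equals $(y-x)^2$ when $x,y\le\lambda$. Take $x=N_{k-1}$ and $y=N_k$, and sum over $k>\tau$. The linear terms have conditional mean zero, so
\[
\E\Big[\sum_{k>\tau}d_k^2\,I(N_{k-1}\le\lambda,\ N_k\le\lambda)\ \Big|\ \F_\tau\Big]\le f(N_\tau)\le2\lambda N_\tau .
\]
By Markov's inequality, this truncated sum reaches $\lambda^2$ with conditional probability at most $2N_\tau/\lambda$. It differs from the full sum only if $\max_{k\ge\tau}N_k>\lambda$, which by Doob's inequality has conditional probability at most $N_\tau/\lambda$.
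\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $N\in\mathcal N$ correspond to $L$.

\emph{Step 1: blocks.} Put $\tau_0=0$. If $\tau_j<\infty$, let
\[
\lambda_j=6N^*_{\tau_j},\qquad
\tau_{j+1}=\min\Big\{k:\ \tau_j<k\le K,\ \sum_{\tau_j<i\le k}d_i^2\ge\lambda_j^2\Big\},
\]
with $\min\emptyset=\infty$. If $\tau_j=\infty$, let $\tau_{j+1}=\infty$. By Lemma \ref{lem:mart}(b),
\begin{equation}
\label{eq:half}
P(\tau_{j+1}=\infty\mid\F_{\tau_j})\ge\tfrac12 .
\end{equation}
The blocks $I_j=\{k\le K:\tau_j<k\le\tau_{j+1}\}$ partition $\{1,\dots,K\}$, and $\{k\in I_j\}\in\F_{k-1}$.

\emph{Step 2: random signs within a block.} Let $\eta_k\in\{-1,1\}$ be the sign of $\E[d_kY_k\mid\F_{k-1}]$, taken to be $1$ at zero. For $s\in\{-1,1\}^K$, define $H_0^j=0$ and
\[
H_k^j=H_{k-1}^j+a_k^js_k\eta_kd_k,\qquad a_k^j=I\big(k\in I_j,\ |H_{k-1}^j|<2\lambda_j\big),\qquad a_k=\sum_ja_k^j\in\{0,1\}.
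\]
For fixed $s$, the variables $a_k^j$ and $\eta_k$ are $\F_{k-1}$-measurable. So $H^j$ is a martingale, and it is constant after $\tau_{j+1}$. It vanishes if $\tau_j=\infty$, and otherwise $|H_k^j|\le2\lambda_j+N^*\le13N^*$. Both $H_{k-1}^j$ and $a_k$ depend on $s$ only through $s_{<k}=(s_1,\dots,s_{k-1})$.

Now fix a path and an index $k$, let $I_j$ be the block containing $k$, and let $s$ be uniform. The increments of $H^j$ are orthogonal as functions of $s$. Since $k-1<\tau_{j+1}$,
\[
\E_s\big[(H_{k-1}^j)^2\big]\le\sum_{\tau_j<i\le k-1}d_i^2<\lambda_j^2 .
\]
By Chebyshev's inequality, on every path and for every $k$,
\begin{equation}
\label{eq:active}
\E_s[a_k]\ge\tfrac34 .
\end{equation}

\emph{Step 3: combining the blocks.} Define
\[
\rho_j=\frac{I(\tau_{j+2}=\infty)}{P(\tau_{j+2}=\infty\mid\F_{\tau_{j+1}})},\qquad H=\sum_{j=0}^K\rho_jH_K^j .
\]
The weights $\rho_j$ do not depend on $s$. By \eqref{eq:half}, $\rho_j\le2$, and $\rho_j=1$ on $\{\tau_{j+1}=\infty\}$. Let $J$ be the last index with $\tau_J<\infty$. Then $H_K^j=0$ for $j>J$, and $\rho_j=0$ for $j\le J-2$. At most two terms survive, so
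\begin{equation}
\label{eq:Hbound}
|H|\le(2+1)\cdot13N^*=39N^*.
\end{equation}

Let $\rho_{j,k}=\E[\rho_j\mid\F_k]$. We claim that
\begin{equation}
\label{eq:cond}
\E[\rho_jH_K^j\mid\F_k]=\rho_{j,k}H_k^j,\qquad\text{and}\qquad\rho_{j,k}=1\ \text{ on }\{\tau_{j+1}\ge k\}.
\end{equation}
On the $\F_k$-measurable event $\{\tau_{j+1}<k\}$ we have $H_K^j=H_k^j$, and the first identity is clear. Now let $B\in\F_k$ be contained in $\{\tau_{j+1}\ge k\}$. Then $B\in\F_{\tau_{j+1}}$. Moreover, $H_K^j$ is $\F_{\tau_{j+1}}$-measurable and $\E[\rho_j\mid\F_{\tau_{j+1}}]=1$. Therefore
\[
\E[I(B)\rho_j]=P(B),\qquad \E[I(B)\rho_jH_K^j]=\E[I(B)H_K^j]=\E[I(B)H_k^j],
\]
which proves \eqref{eq:cond}. In particular $\E[H\mid\F_0]=0$. Since $a_k^j=1$ implies $\tau_{j+1}\ge k$, we also get, for $k\ge1$,
\begin{equation}
\label{eq:Hk}
\E[H\mid\F_k]=\sum_j\rho_{j,k}H_{k-1}^j+s_k\,a_k\eta_kd_k .
\end{equation}
The sum on the right and the coefficient of $s_k$ depend on $s$ only through $s_{<k}$.

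\emph{Step 4: the models.} Set
\[
N^s=1+\frac{N^*+H/39-\E[N^*\mid\F_0]}{2\kappa}.
\]
Then $\E[N^s\mid\F_0]=1$. By \eqref{eq:Hbound}, $0\le N^*+H/39\le2\Lambda$. By Lemma \ref{lem:mart}(a), $1\le\E[N^*\mid\F_0]\le\kappa$. As $\Lambda>2$ and $2\kappa>3$,
\[
\tfrac12\le N^s\le1+\frac{2\Lambda-1}3\le\Lambda .
\]
Thus $N^s\in\mathcal N$, and we take $\mathcal M_s=\mathcal M(\Gamma^{-1}+cN^s)$.

\emph{Step 5: the lower bound.} By \eqref{eq:Hk} and Lemma \ref{lem:red}(b), the stage-$k$ data of $\mathcal M_s$ depend only on $s_{<k}$. Hence so does $\delta_k(\mathcal M_s)$. Since $Y_k$ is $\F_k$-measurable, \eqref{eq:Hk} also gives
\[
\psi_k(\mathcal M_s)=u_k(s_{<k})+s_kv_k(s_{<k})
\]
for some function $u_k$, where
\[
v_k=\frac c{78\kappa}\E[a_k\eta_kd_kY_k]=\frac c{78\kappa}\E\Big[a_k\big|\E[d_kY_k\mid\F_{k-1}]\big|\Big].
\]
For any real $x$ we have $\frac12(|x-v_k|+|x+v_k|)\ge v_k$. Average first over $s_k$, and then use \eqref{eq:active} and \eqref{eq:biasN}:
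\[
\E_s\big|\delta_k(\mathcal M_s)-\psi_k(\mathcal M_s)\big|\ge\E_s[v_k]\ge\frac34\cdot\frac c{78\kappa}\big|\E[d_kY_k]\big|=\frac{|b_k(L)|}{104\kappa}.
\]

(b) Let $e(s)$ be the vector of absolute errors of a rule $\delta$ in $\mathcal M_s$. By convexity of the norm, its monotonicity, and part (a),
\[
R(\delta,p_O)\ge\E_s\|e(s)\|\ge\|\E_se(s)\|\ge\|b(L)\|/C_\Gamma .
\]
Take the supremum over $L$ and the infimum over $\delta$.

(c) Let $K=\lfloor\log_2\Lambda\rfloor$, with no covariates. Under $P$, let $M_1,\dots,M_K$ be independent fair coins with values in $\{0,1\}$, and let $Y_k=M_1\cdots M_k$ and $Y_0=1$. Then $N=2^KY_K$ belongs to $\mathcal N$ and $N_k=2^kY_k$. This gives $b_k=c(1-\frac12)$, so $R_1(\psi^{\LU},p_O)\ge cK/2$.

The equi-confounding rule is $\delta_k^{\mathrm{equi}}=\psi_{k-1}+\E[Y_k-Y_{k-1}]$, with $\psi_0=1$. The sequence $Y_k$ is nonincreasing with values in $\{0,1\}$, so for every $N\in\mathcal N$,
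\[
\sum_k|\delta_k^{\mathrm{equi}}-\psi_k|=c\sum_k\big|\E[(N-1)(Y_{k-1}-Y_k)]\big|\le c\,\E|N-1|\le2c .
\]
Hence $R_1(\psi^{\LU},p_O)\ge(K/4)R_1(\delta^{\mathrm{equi}},p_O)$. The right side is positive by (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:size}]
Let $W_s=\sum_ks_kD_k$ and $\sigma=\E[(\sum_kD_k^2)^{1/2}]$. By \eqref{eq:biasN},
\begin{equation}
\label{eq:RLU}
R_1(\psi^{\LU},p_O)=c\max_s\sup_{N\in\mathcal N}\E[NW_s].
\end{equation}
The inequality of \cite{davis1970} implies that $\E|\sum_k\Delta_k|\le C\,\E[(\sum_k\Delta_k^2)^{1/2}]$ for every martingale difference sequence $(\Delta_k)$, with $C$ absolute. So \eqref{eq:RLU} is at most $Cc\Lambda\sigma$.

Conversely, $N=1+\frac12(\sgn W_s-\E[\sgn W_s\mid\F_0])$ lies in $[0,2]$ and belongs to $\mathcal N$. Since $\E[W_s\mid\F_0]=0$, it gives $\E[NW_s]=\frac12\E|W_s|$. Khintchine's inequality states that $\E_s|\sum_ks_kx_k|\ge(\sum_kx_k^2/3)^{1/2}$ for real $x_k$. So \eqref{eq:RLU} is at least $c\sigma/(2\sqrt3)$. Theorem \ref{thm:main}(b) completes the proof.
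\end{proof}

\subsection{Proofs of Section \ref{sec:exact}}

If $0\le N\le\Lambda$ and $\E N=1$, then $\E[NW]=t+\E[N(W-t)]\le t+\Lambda\E(W-t)_+$ for all $t$. Hence
\begin{equation}
\label{eq:ES}
\E[NW]\le\ES(W).
\end{equation}
Equality holds for $N=f(W)$, where $f$ equals $\Lambda$ above a $(1-1/\Lambda)$-quantile of $W$, equals $0$ below it, and takes at the quantile a value that makes $\E f(W)=1$.

\begin{lemma}
\label{lem:pot}
Let $P'$ be any law of $(X,\bar M_K)$ and $s_1,\dots,s_K$ any signs. Define $\delta_k^*$ and $T_k$ by \eqref{eq:rule}, using $P'$ and these signs. If $\Gamma^{-1}\le L'\le\Gamma$ and $\E_{P'}[L']=1$, then
\[
\sum_{k=1}^Ks_k\big(\E_{P'}[L'Y_k]-\delta_k^*\big)\le V_K .
\]
\end{lemma}
\begin{proof}
Write $y=Y_k-\frac12$, so $|y|\le\frac12$. For either value of $s_k$,
\[
\Psi_k(T_k)-s_k(\delta_k^*-\tfrac12)=\tfrac12\big\{\Psi_k(T_{k-1}+y)+\Psi_k(T_{k-1}-y)\big\}.
\]
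We show that the right side is at most $\Psi_{k-1}(T_{k-1})$. The terms involving ordinary means agree. For the remaining terms, let $W=T_{k-1}+S_{K-k}/2$, and let $t$ attain the minimum defining $\ES(T_{k-1}+S_{K-k+1}/2)$. By convexity of the positive part,
\begin{align*}
\tfrac12\{\ES(W+y)+\ES(W-y)\}
&\le t+\tfrac\Lambda2\,\E\big[(W+y-t)_++(W-y-t)_+\big]\\
&\le t+\tfrac\Lambda2\,\E\big[(W+\tfrac12-t)_++(W-\tfrac12-t)_+\big]
=\ES(T_{k-1}+S_{K-k+1}/2).
\end{align*}
Summing over $k$ gives $\Psi_K(T_K)-\sum_ks_k(\delta_k^*-\frac12)\le\Psi_0(0)=V_K$. By \eqref{eq:ES},
\[
\Psi_K(T_K)\ge\E_{P'}[L'T_K]=\sum_ks_k\big(\E_{P'}[L'Y_k]-\tfrac12\big),
\]
and the lemma follows.
\end{proof}

\begin{lemma}
\label{lem:clt}
Let $\Delta_1,\dots,\Delta_K$ be martingale differences with $|\Delta_k|\le1$ and conditional variances at most $1/4$. Then
\[
\ES\Big(\sum_k\Delta_k\Big)\le\Lambda\big\{\tfrac12\varphi(z_\Gamma)\sqrt K+\tfrac13(1+\log K)\big\}.
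\]
If all conditional variances equal $1/4$, then also $\ES(\sum_k\Delta_k)\ge\Lambda\{\frac12\varphi(z_\Gamma)\sqrt K-\frac13(1+\log K)\}$.
\end{lemma}
\begin{proof}
We use Lindeberg's replacement method. Let $\xi$ be standard normal and $g_v(x)=\E(x+\sqrt v\,\xi)_+$. For $v>0$ we have $g_v''(x)=\varphi(x/\sqrt v)/\sqrt v\ge0$ and $|g_v'''|\le1/(4v)$. Both $\Delta_k$, conditionally on the past, and $\xi/2$ have mean zero and third absolute moment at most $1/4$. Expanding to second order, with each remainder at most $1/(96v)$, gives
\[
\E[g_v(x+\Delta_k)\mid\text{past}]\le\E g_v(x+\xi/2)+\frac1{48v}=g_{v+1/4}(x)+\frac1{48v}.
\]
Apply this with $v=(K-k+1)/4$ for $k=K,\dots,1$. For every $t$ we obtain
\[
\E g_{1/4}\Big(\sum_k\Delta_k-t\Big)\le g_{(K+1)/4}(-t)+\frac{1+\log K}{12}.
\]
For $v\ge0$, $g_v$ is convex, nondecreasing, and $1$-Lipschitz, so $0\le g_{v+1/4}-g_v\le\E(\xi/2)_+<1/5$. Therefore
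\[
\E\Big(\sum_k\Delta_k-t\Big)_+-\E\big(\tfrac12\sqrt K\,\xi-t\big)_+\le\frac15+\frac{1+\log K}{12}\le\frac{1+\log K}3 .
\]
If the conditional variances equal $1/4$, the second-order terms cancel exactly, and the same argument bounds the absolute value of the left side. To finish, use the definition of $\ES$ and the identity $\ES(\xi)=\Lambda\varphi(z_\Gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(a) Apply Lemma \ref{lem:pot} with $P'=P$, $L'=L$, and the signs chosen by the rule. This gives $\sum_k|\psi_k-\delta_k^*|\le V_K$ in every admissible model.

For the lower bound, take no covariates, let $M_k=Y_k$ be independent fair coins under $P$, and put $\sigma_k=2Y_k-1$. Let $f$ attain equality in \eqref{eq:ES} for $W=S_K$, and set $N^s=f(\sum_ks_k\sigma_k)\in\mathcal N$. For each $s$, the products $s_k\sigma_k$ are independent fair signs. So $N_{k-1}^s$ is a fixed function of $\sum_{i<k}s_i\sigma_i$, and the stage-$k$ data of $\mathcal M(\Gamma^{-1}+cN^s)$ depend only on $s_{<k}$. By symmetry among the coordinates, $\E_P[N^ss_k\sigma_k]=\ES(S_K)/K$. Thus
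\[
\psi_k=\tfrac12+\tfrac c2\,\E_P[N^s\sigma_k]=\tfrac12+s_kV_K/K .
\]
Averaged over $s$, every rule has error at least $V_K/K$ at each stage.

(b) The variables $s_kD_k$ satisfy the hypotheses of Lemma \ref{lem:clt}. By \eqref{eq:RLU} and \eqref{eq:ES}, $\sup_{p_O}R_1(\psi^{\LU},p_O)$ is at most the upper end of the interval. By the second part of the lemma, $V_K=c\,\ES(S_K/2)$ is at least the lower end. By (a), $V_K\le\sup_{p_O}R_1(\psi^{\LU},p_O)$.

(c) Clearly $\ES(S_K)\le K$. For $N=f(S_K)$ and $h>0$, Jensen's inequality gives $e^{h\E[NS_K]}\le\E[Ne^{hS_K}]\le\Lambda e^{h^2K/2}$. Optimizing over $h$ yields $\ES(S_K)\le\sqrt{2K\log\Lambda}$.

For the converse, let $m=\min\{K,\lfloor\log_2\Lambda\rfloor\}$. Divide the $K$ signs into $m$ groups, each of size at least $K/(2m)$, with sums $W_1,\dots,W_m$. With $\sgn0=0$, the variable $N=\prod_j(1+\sgn W_j)$ has mean one and lies in $[0,\Lambda]$. By \eqref{eq:ES} and Khintchine's inequality,
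\[
\ES(S_K)\ge\E[NS_K]=\sum_j\E|W_j|\ge\sqrt{mK/6}.
\]
Since $\frac12\le c<1$ when $\Gamma\ge2$, the claim follows.
\end{proof}

\subsection{Proofs of Section \ref{sec:est}}

\begin{proof}[Proof of Theorem \ref{thm:est}]
(a) Let $L=dQ/dP$ and $\bar L=\E_{\hat P}[L]$. Let $\hat L$ be a convex combination of $L$ and a constant such that $\E_{\hat P}[\hat L]=1$, where the constant is $\Gamma^{-1}$ if $\bar L>1$ and $\Gamma$ otherwise. Then $\hat L\in[\Gamma^{-1},\Gamma]$. As $\hat L-L$ has constant sign, $\E_{\hat P}|\hat L-L|=|\bar L-1|$. It follows that
\[
r_k:=\big|\E_{\hat P}[\hat LY_k]-\psi_k\big|\le\tfrac12|\bar L-1|+\big|(\E_{\hat P}-\E_P)[L(Y_k-\tfrac12)]\big| .
\]
Since $\E_P[L^2]\le\Gamma$, we get $\E r_k\le\sqrt{\Gamma/n_O}$. Lemma \ref{lem:pot}, applied to $\hat P$, $\hat L$, and the signs of Step 3, gives
\[
\sum_k|\tilde\psi_k-\hat\psi_k|=\sum_ks_k(\tilde\psi_k-\hat\psi_k)\le V_K+\sum_kr_k+\sum_k|\tilde\psi_k-\psi_k| .
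\]
Hence $\sum_k|\hat\psi_k-\psi_k|\le V_K+\sum_kr_k+2\sum_k|\tilde\psi_k-\psi_k|$. By \eqref{eq:mix}, $\tilde\psi_k$ is unbiased, and $\E|\tilde\psi_k-\psi_k|\le(n_O^{-1/2}+n_E^{-1/2})/(2\pi)$. Taking expectations proves (a).

(b) The upper bound follows from (a), Theorem \ref{thm:exact}(c), and the fact that the constant estimator $1/2$ has error at most $1/2$. For the lower bound it suffices to treat the three terms separately. All models below have the form $\mathcal M(L)$, with a fixed law for the outcomes of treated units.

\emph{The term in $K$.} In the models used for Theorem \ref{thm:exact}(a), the law of the samples at stage $k$ does not depend on $s_k$. So the minimax value is at least $V_K/K$, and Theorem \ref{thm:exact}(c) applies.

For the other two terms we use Le Cam's two-point inequality together with Pinsker's inequality: if two laws of the data have Kullback--Leibler divergence at most $1/2$ and their targets differ by $2\Delta$, then every estimator has absolute error at least $\Delta/2$ on average over the two. We also use that, for $\epsilon\le1/4$, the divergence between Bernoulli laws with means $\frac12\pm\epsilon$ is at most $4\epsilon^2/(\frac14-\epsilon^2)\le64\epsilon^2/3$.

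\emph{The term in $n_O$.} Let $\epsilon=\frac18\min\{1,\sqrt{\Lambda/n_O}\}$. Under $P$, let $B,\zeta_1,\dots,\zeta_K$ be independent Bernoulli variables, where $B$ has mean $1/\Lambda$ and $\zeta_k$ has mean $\frac12+s_k\epsilon$. Put $Y_k=B\zeta_k$ and $M_k=(B,Y_k)$. Let $L=\Gamma$ if $B=1$ and $L=\Gamma^{-1}$ otherwise. Then $L\in\cL$ and $\psi_k=(\Gamma/\Lambda)(\frac12+s_k\epsilon)$. Changing $s_k$ leaves the law of the stage-$k$ experimental sample unchanged, and the divergence between the observational samples is at most $(n_O/\Lambda)\,64\epsilon^2/3\le1/3$. Averaged over $s$, the error at each stage is at least $\Gamma\epsilon/(2\Lambda)\ge\epsilon/3$.

\emph{The term in $n_E$.} Under $P$, let all $M_k=Y_k$ equal one fair coin. Let $L=1\pm\epsilon(2Y_1-1)$ with $\epsilon=1/(4\sqrt{n_E})$. Both choices lie in $\cL$ because $\Gamma\ge2$, and $\psi_k=\frac12\pm\epsilon/2$. The observational laws coincide. The experimental controls are Bernoulli with means $\frac12\pm\pi\epsilon/2$, so the divergence is at most $1/3$. The average error at each stage is at least $\epsilon/4$.
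\end{proof}

\end{document}
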